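\documentclass[runningheads]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\fs}{\mathsf{s}}
\newcommand{\fm}{\mathsf{m}}
\newcommand{\fz}{\mathsf{z}}
\newcommand{\ff}{\mathsf{f}}
\newcommand{\fg}{\mathsf{g}}
\newcommand{\fh}{\mathsf{h}}
\newcommand{\fe}{\mathsf{e}}

\begin{document}
\title{Whether the Nucleolus of a Weighted Matching Game Lies in a von Neumann--Morgenstern Stable Set Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Nucleolus and Stable Sets of Matching Games}
\institute{}
\maketitle

\begin{abstract}
The nucleolus of a weighted matching game can be computed in polynomial time. We show that no algorithm can decide whether it belongs to some von Neumann--Morgenstern stable set. The problem is $\Sigma^1_1$-complete, even on one fixed graph with the edge weights as the only input, and even for games that are known to have a stable set.
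\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that the members of a network earn money by working in pairs, and that a mediator proposes a way to divide the earnings. In many networks every proposal leaves some pair able to do better alone. The mediator may then answer that the proposal is part of a consistent standard, and that any division the pair would rather have is itself overturned by a division within the standard. We ask whether one can tell if such an answer is available.

A \emph{weighted matching game} is given by a graph $G=(V,E)$ with nonnegative rational edge weights $w$. The players are the nodes. The value $\nu(S)$ of a coalition $S\subseteq V$ is the largest weight of a matching in $G[S]$, and we write $\nu(G)$ for $\nu(V)$. An \emph{imputation} is a vector $x\in\R^V_{\ge0}$ with $x(V)=\nu(G)$, where $x(S):=\sum_{v\in S}x_v$. The \emph{excess} of a nonempty proper coalition $S$ is $x(S)-\nu(S)$. The \emph{core} consists of the imputations with no negative excess, and the \emph{leastcore} of those whose smallest excess is as large as possible. The \emph{nucleolus}~\cite{Sch69} is the unique imputation whose excesses, sorted in nondecreasing order, form the lexicographically largest vector. It lies in the leastcore. K\"onemann, Pashkovich and Toth~\cite{KPT} proved that it can be computed in polynomial time in every weighted matching game.

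Consistent standards were formalized by von Neumann and Morgenstern~\cite{vNM}. An imputation $x$ \emph{dominates} an imputation $y$ if there is a nonempty coalition $S$ with $x(S)\le\nu(S)$ and $x_v>y_v$ for all $v\in S$. A set $K$ of imputations is a \emph{stable set} if no member of $K$ dominates another, and every imputation outside $K$ is dominated by a member of $K$.

If $G$ is bipartite, the two theories agree. The core is nonempty~\cite{SS71}, so it contains the nucleolus. The core is contained in every stable set, and stable sets exist by a theorem of N\'u\~nez and Rafels~\cite{NR13}. The achievement of~\cite{KPT} was to handle games with an empty core, which are also the games in which the nucleolus most needs a defence. Our main result concerns these games.

\begin{theorem}\label{th:main}
Deciding whether the nucleolus of a weighted matching game lies in some stable set is $\Sigma^1_1$-complete, and in particular undecidable. Moreover, there are a fixed graph $G$, a fixed vector $x^*$ and a computable sequence $w_1,w_2,\dots$ of edge weightings such that
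\begin{enumerate}[(i)]
\item for every $n$, the game $(G,w_n)$ has empty core, leastcore $\{x^*\}$, and at least one stable set;
\item the set of $n$ for which $x^*$ lies in a stable set of $(G,w_n)$ is $\Sigma^1_1$-complete.
\end{enumerate}
\end{theorem}

Here $\Sigma^1_1$ is the class of problems definable by an arithmetical formula preceded by an existential quantifier over infinite sequences~\cite{Rog67}. Completeness refers to computable many-one reductions. A $\Sigma^1_1$-complete problem remains undecidable with an oracle for the halting problem. By (i), it is also undecidable whether a given rational imputation lies in a stable set, and whether the leastcore meets one. The theorem further shows that the usual way of presenting a stable set, as a finite union of polyhedra, is insufficient for this question.

\begin{corollary}\label{cor:semialg}
There is a weighted matching game whose nucleolus lies in a stable set, but in no semialgebraic stable set.
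\end{corollary}

Two features of matching games stand in the way of such a result. First, the known way to control an unknown stable set is to use the core, which it must contain. Here the core is empty, and all we know is that the stable set contains one point, which has to be the nucleolus. We show that any imputation can be transplanted to the nucleolus of a larger game without changing the answer (Theorem~\ref{th:nucleolus}). We then show that one well-chosen point forces a large polyhedral set into every stable set that contains it (Lemma~\ref{lem:forced}). This set takes over the role of the core.

Second, domination in a matching game compares only two coordinates. On each edge, a stable set can therefore record no more than a monotone relation. We show that this is enough: a stable set can be made to choose increasing bijections of an interval, and to exist only if they obey prescribed universal rules (Theorem~\ref{th:programs}). Such rules can describe the runs of a counter machine.

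\subsection{Related Work}

Shapley~\cite{Sha59} showed that stable sets of general games can have an arbitrary closed set as a component, and Lucas~\cite{Luc69} found a game with no stable set. We borrow two ideas from Lucas. One is to let points that every stable set must contain dominate everything outside a small region. The other is to obtain a contradiction from three parts of that region that dominate one another cyclically. His game relies on coalitions of more than two players. Deng and Papadimitriou~\cite{DP94} proposed judging solution concepts by their computational complexity, and pointed out that the existence of a stable set might be undecidable. Theorem~\ref{th:main} is about membership rather than existence.

For bipartite matching games, Solymosi and Raghavan~\cite{SR01} characterized when the core is a stable set, and the existence theorem of~\cite{NR13} settled a question of Shapley and Shubik~\cite{SS71}. Atay and N\'u\~nez~\cite{AN19} showed that its construction does not carry over to three-sided markets. Without money, the marriage model has a unique stable set, which can be found in polynomial time~\cite{Ehl07,Wak10}. The closest hardness result we know is due to Faenza, Stein and Wan~\cite{FSW}, who proved that recognizing and finding stable sets are coNP-hard in the roommates model. That model has finitely many outcomes, so these problems are decidable. The survey~\cite{BBJPY} covers the complexity of other solution concepts for matching games.

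Section~\ref{sec:nucleolus} is guided by the description of the leastcore in~\cite{KPT}. There it is shown that, when the core is empty, every edge of negative excess lies inside a blossom, and that two leastcore points differ by a constant on each blossom. We use this picture in reverse and build blossoms around a given vector, although our proof does not invoke those results. Section~\ref{sec:undecidable} uses a theorem of Alur and Henzinger~\cite{AH94} and the arithmetical encoding of counter machines due to Minsky~\cite{Min67} and Conway~\cite{Con72}.

\subsection{Domination in Matching Games}

For $x,y\in\R^V_{\ge0}$, we say that $x$ \emph{dominates $y$ on the edge $uv$} if
\[
x_u>y_u,\qquad x_v>y_v,\qquad x_u+x_v\le w(uv).
\]
An imputation dominates another exactly when it does so on some edge. Indeed, if $S$ witnesses that $x$ dominates $y$, then $0<x(S)\le\nu(S)$, so some edge $uv$ of a maximum weight matching in $G[S]$ has $x_u+x_v\le w(uv)$. From now on domination means domination on an edge, and it applies to all nonnegative vectors. A set dominates $y$ if one of its members does. We say that $y$ \emph{covers} $uv$ if $y_u+y_v\ge w(uv)$. No vector is dominated on an edge that it covers.

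It is convenient to let the total payoff vary. Put $I_T:=\{x\in\R^V_{\ge0}:x(V)=T\}$. A set $K\subseteq I_T$ is \emph{$T$-stable} if it consists of exactly those vectors of $I_T$ that it does not dominate. Stable sets are the case $T=\nu(G)$.

\begin{lemma}\label{lem:slack}
Let $|V|\ge3$ and $T\le\nu(G)$. A $T$-stable set $K$ dominates every $y\ge0$ with $y(V)<T$.
\end{lemma}
\begin{proof}
Since $y(V)<\nu(G)$, some edge $uv$ is not covered by $y$. Obtain $y'$ from $y$ by adding $T-y(V)$ to the payoff of a third player. Obtain $y''$ from $y'$ by moving a small $\varepsilon>0$ from that player to each of $u$ and $v$. Then $y',y''\ge y$, both lie in $I_T$, and $y''$ dominates $y'$. If $K$ did not dominate $y$, it would dominate neither of them, and so it would contain both.
$\blacksquare$\end{proof}

\subsection{Comparison Systems}\label{subsec:systems}

Our reduction passes through the following notion. A \emph{comparison system} has a finite set $Q$ of \emph{channels} and a finite nonempty set of \emph{modes}. Each mode $m$ comes with
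\begin{itemize}
\item its own finite set of real variables, each variable $\xi$ having rational bounds $0\le\lo(\xi)\le\hi(\xi)\le1$;
\item constraints $\xi+d\le\xi'$ with rational $d\in[-1,1]$, at most one for each ordered pair of distinct variables;
\item a nonempty set $Q_m\subseteq Q$ and, for each $q\in Q_m$, an ordered pair $(\alpha,\beta)$ of its variables, which $m$ \emph{reads} on $q$.
\end{itemize}
A \emph{state} is a mode together with values for its variables that satisfy the bounds and constraints. Thus a state of mode $m$ reads a pair of numbers on each channel of $Q_m$. A state $\sigma$ \emph{beats} a state $\sigma'$ if, on some channel, $\sigma$ reads $(a,b)$ and $\sigma'$ reads $(a',b')$ with
\[
a<a'\qquad\text{and}\qquad b>b'.
\]
A set $\cK$ of states is \emph{stable} if it consists of exactly those states that no member of $\cK$ beats.

Section~\ref{sec:nucleolus} reduces membership of a given vector in a $T$-stable set to membership of the nucleolus in a stable set. Section~\ref{sec:simulation} reduces the existence of a stable set of states to the former problem. Section~\ref{sec:undecidable} encodes computations in comparison systems and proves Theorem~\ref{th:main}.

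\section{Placing a Vector at the Nucleolus}\label{sec:nucleolus}

Let $G_0=(V_0,E_0)$ be a weighted graph with at least three nodes. Let $x^0\in\R^{V_0}_{\ge0}$ be a rational vector whose total $T_0:=x^0(V_0)$ satisfies $0<T_0\le\nu(G_0)$. Choose a rational $Z$ that is at least $2T_0$ and at least every edge weight of $G_0$. Put
\[
k:=2|V_0|+1,\qquad c:=(2k+1)Z.
\]

We build a graph $G$ with two components, $A$ and $F$. The component $A$ contains two copies of $G_0$, with their weights, on node sets $V_1$ and $V_2$. It also contains sets $D_1$ and $D_2$ of $|V_0|+1$ and $|V_0|+2$ \emph{auxiliary} nodes, so that $|A|=2k+1$. We join every two auxiliary nodes, and we join all of $D_i$ to all of $V_i$ for $i=1,2$. The component $F$ consists of $k+1$ triangles that share one node, the \emph{hub}, so that $|F|=2k+3$. Edges outside the two copies of $G_0$ are called \emph{new}.

Let $x^*$ equal $x^0$ on each of $V_1$ and $V_2$, equal $0$ on the auxiliary nodes, and equal $c$ on every node of $F$. Each new edge $uv$ gets the weight
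\[
w(uv):=x^*_u+x^*_v+Z.
\]

\begin{lemma}\label{lem:leastcore}
The game $(G,w)$ has empty core and leastcore $\{x^*\}$. Hence $x^*$ is its nucleolus.
\end{lemma}
\begin{proof}
For all $a\in A$ and $f\in F$ there is a matching $M_{af}$ of new edges that exposes exactly $a$ and $f$. In $F$ this is clear. In $A$, match $V_i\setminus\{a\}$ into $D_i\setminus\{a\}$ for $i=1,2$, and pair up the remaining auxiliary nodes, whose number is even.

Every edge satisfies $w(uv)\le x^*_u+x^*_v+Z$, and a matching has at most $2k+1$ edges. So every matching $M$ satisfies
\begin{equation}\label{eq:bound}
w(M)\le x^*(V(M))+c,
\end{equation}
with equality for each $M_{af}$. Every matching exposes a node of $F$, so \eqref{eq:bound} gives $\nu(G)\le x^*(V)$. Equality is attained by $M_{af}$ when $a$ is auxiliary. Thus $x^*$ is an imputation, and by \eqref{eq:bound} its smallest excess is $-c$.

Let $y$ be an imputation with no excess below $-c$, and put $\Delta:=y-x^*$. For $S=V\setminus\{a,f\}$ we get $y(S)\ge w(M_{af})-c=x^*(S)$. Since $\Delta(V)=0$, this says that $\Delta_a+\Delta_f\le0$. Let $\mu:=\max_{a\in A}\Delta_a$. Then $\mu\ge0$, because $x^*$ vanishes on the auxiliary nodes, and $\Delta_f\le-\mu$ on $F$. Therefore
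\[
0=\Delta(V)\le(2k+1)\mu-(2k+3)\mu.
\]
So $\mu=0$ and $\Delta\le0$, which gives $\Delta=0$. The core is empty because $-c<0$.
$\blacksquare$\end{proof}

On $F$ we use a version of the discriminatory solutions of three-player games~\cite{vNM}. Let $K_F$ be the set of vectors in $\R^F_{\ge0}$ that give $c$ to the hub, and a total of $2c$ to the other two nodes of each triangle. It contains $x^*|_F$, and none of its members dominates another.

\begin{lemma}\label{lem:fan}
If $K_F$ does not dominate $y\in\R^F_{\ge0}$, then $y(F)\ge x^*(F)$, with equality only if $y\in K_F$.
\end{lemma}
\begin{proof}
The two non-hub nodes of each triangle receive at least $2c$ in total, as otherwise $y$ is dominated on the edge between them. This proves the claim when the hub receives at least $c$. Suppose that it receives less. For each non-hub node, some member of $K_F$ gives $c+Z$ to that node and $c$ to the hub, and the edge between them has weight $2c+Z$. So $y$ gives every non-hub node at least $c+Z$, and $y(F)\ge(2k+2)(c+Z)>(2k+3)c$.
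$\blacksquare$\end{proof}

\begin{theorem}\label{th:nucleolus}
The game $(G,w)$ has a stable set. Its nucleolus $x^*$ lies in a stable set if and only if $x^0$ lies in a $T_0$-stable set of $G_0$.
\end{theorem}
\begin{proof}
Fix two auxiliary nodes $u,v$. Consider the vectors that divide $2T_0$ between $u$ and $v$, vanish on the rest of $A$, and restrict to a member of $K_F$. None of them dominates another. Since $2T_0\le w(uv)$, an imputation $y$ that none of them dominates has $y_u+y_v\ge2T_0$. By Lemma~\ref{lem:fan}, $y$ is then one of them. So they form a stable set.

Next let $K_0$ be a $T_0$-stable set containing $x^0$. Let $K$ consist of the vectors that restrict to members of $K_0$ on $V_1$ and on $V_2$, vanish on the auxiliary nodes, and restrict to a member of $K_F$. Then $x^*\in K$, and no member of $K$ dominates another. Let $y$ be an imputation that $K$ does not dominate. Lemmas~\ref{lem:slack} and~\ref{lem:fan} give $y(V_1)\ge T_0$, $y(V_2)\ge T_0$ and $y(F)\ge x^*(F)$. All three are therefore equalities, and $y\in K$. So $K$ is stable.

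Conversely, let $K$ be a stable set containing $x^*$. Call $V_1\cup D_1$, $V_2\cup D_2$ and $F$ the \emph{parts}. For $y,z\in K$ and a part $P$, consider the vector that agrees with $y$ on $P$ and with $z$ elsewhere. It is not dominated by $K$ on an edge inside a part. Every other edge joins two auxiliary nodes, and a vector that dominates anything on such an edge dominates $x^*$. So $K$ does not dominate the combined vector, and Lemma~\ref{lem:slack} gives $y(P)\ge z(P)$. By symmetry $y(P)=z(P)$, and so the combined vector lies in $K$. In particular, $y(V_i\cup D_i)=T_0$ for all $y\in K$.

Suppose that some member of $K$ is positive on a node $u\in D_1$, and some member is positive on a node $v\in D_2$. Combining them gives $y\in K$ with $y_u,y_v>0$ and $y_u+y_v\le2T_0\le w(uv)$. Then $y$ dominates $x^*$, which is impossible. Hence, for some $i$, all members of $K$ vanish on $D_i$.

Let $K_0$ be the set of restrictions of members of $K$ to $V_i$. It contains $x^0$, its members have total $T_0$, and none of them dominates another. Take any $y^0\ge0$ on $V_i$ that has total $T_0$ and is not in $K_0$, and extend it by $x^*$ to all of $V$. This imputation is not in $K$, so $K$ dominates it on some edge. That edge does not meet $D_i$, where $K$ vanishes. It meets $V_i$, since $K$ does not dominate $x^*$. So it lies inside $V_i$, and $K_0$ dominates $y^0$. Thus $K_0$ is $T_0$-stable.
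$\blacksquare$\end{proof}

Appendix~\ref{app:example} uses this construction to give an explicit game whose nucleolus lies in no stable set.

\section{Simulating a Comparison System}\label{sec:simulation}

Fix a comparison system $\cS$. In this section we construct a weighted graph $G_0$ and a vector $x^0$, of total $T_0$, such that the $T_0$-stable sets containing $x^0$ correspond to the stable sets of $\cS$.

\subsection{The Graph}

Every node is a \emph{payer} or a \emph{receiver}. Each payer $p$ has a \emph{ceiling} $\kappa(p)$. The vector $x^0$ gives each payer its ceiling and each receiver $0$. Put $\Theta:=10|Q|+12$.

There is one \emph{unit} for each variable of each mode. For each channel $q$ there are three more units: two \emph{ports} $q^-$ and $q^+$, and a \emph{guard} $q^0$. Let $J_m$ consist of the variables of the mode $m$ and the ports of the channels in $Q_m$. The nodes are as follows.
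\begin{itemize}
\item Each unit $i$ has a payer $s_i$ with ceiling $5$ and a receiver $r_i$. If $i$ is not a guard, it has a second payer $t_i$ with ceiling $7$.
\item Each mode $m$ has a payer $u_m$, its \emph{selector}, with ceiling $5|Q_m|$.
\item The payers listed so far are called \emph{main}. Each main payer $p$ has a \emph{tail}, consisting of a receiver $h_p$ and a payer $\ell_p$ with ceiling $\Theta$.
\end{itemize}

There are three kinds of edges. The \emph{links} are
\begin{enumerate}[(a)]
\item\label{l:own} $s_ir_i$ of weight $5$, $t_ir_i$ of weight $7$ and $\ell_ph_p$ of weight $\Theta$, whenever these nodes exist, and $ph_p$ of weight $\Theta$ for each main payer $p$ that is not a selector;
\item\label{l:guard} $s_{q^-}r_{q^0}$ and $s_{q^0}r_{q^+}$, both of weight $5$, for each channel $q$;
\item\label{l:constraint} $s_\xi r_{\xi'}$ of weight $5+d$, for each constraint $\xi+d\le\xi'$;
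\item\label{l:read} $s_\alpha r_{q^-}$ of weight $7$, $s_{q^-}r_\alpha$ of weight $3$, and $s_\beta r_{q^+}$ and $s_{q^+}r_\beta$ of weight $5$, whenever a mode reads $(\alpha,\beta)$ on $q$.
\end{enumerate}
A \emph{lock} $(p,v,\theta)$ is an edge $pv$ of weight $\kappa(p)+\theta$. The locks are
\begin{enumerate}[(a)]\setcounter{enumi}{4}
\item\label{k:excl} $(s_i,t_i,7)$ for each unit $i$ that is not a guard, and $(u_m,u_{m'},\kappa(u_{m'}))$ for each unordered pair of distinct modes;
\item\label{k:live} $(u_m,t_i,7)$ for $i\in J_m$;
\item\label{k:guard} $(u_m,s_{q^0},5)$ and $(u_m,r_{q^0},5)$ for $q\in Q_m$;
\item\label{k:range} $(u_m,r_\xi,1+\lo(\xi))$ and $(u_m,s_\xi,4-\hi(\xi))$ for each variable $\xi$ of $m$;
\item\label{k:tail} $(u_m,h_{u_m},\Theta-\kappa(u_m))$ for each mode $m$.
\end{enumerate}
Finally, each channel $q$ has a \emph{channel edge} $s_{q^-}r_{q^+}$ of weight $4$.

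Informally, a unit stores a number in the way $s_i$ and $r_i$ share $5$. The payer $t_i$ can switch the unit off by paying $r_i$ in place of $s_i$. A selector that gives up its payoff keeps the units of its mode switched on, and pays the guards of its channels. The tails will keep main payers from profiting by a rise above their ceilings.

No weight exceeds $\Theta$, and each main payer $p$ is the start of a path $p,h_p,\ell_p$ whose two edges have weight $\Theta$. We also have $T_0\le\nu(G_0)$. To see this, choose one variable $\xi$ in each mode $m$ and take the edges $u_mt_\xi$ and $s_\xi r_\xi$. Add $s_ir_i$ for each guard, $s_it_i$ for each remaining unit, and $\ell_ph_p$ for each tail. This matching has weight $T_0$.

\subsection{Admissible Vectors}

We write $y(v)$ for $y_v$ when $v$ has a subscript. Call $y\in I_{T_0}$ \emph{admissible} if
\begin{align}
y_p\ge\kappa(p)\quad&\text{or}\quad y_p+y_r\ge w(pr) &&\text{for each link $pr$ with payer $p$,}\label{eq:link}\\
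y_p\ge\kappa(p)\quad&\text{or}\quad y_v\ge\theta &&\text{for each lock $(p,v,\theta)$.}\label{eq:lock}
\end{align}
The vector $x^0$ is admissible. An admissible vector covers every link whose weight is at most the ceiling of its payer.

\begin{lemma}\label{lem:structure}
An admissible vector $y$ gives no payer more than its ceiling, and it is of one of two types.
\begin{enumerate}[(i)]
\item It is \emph{idle}: each selector, unit and tail receives the same total as in $x^0$.
\item It is \emph{in mode $m$}: the same holds, except that $y(u_m)=0$ and $y(s_{q^0})=y(r_{q^0})=5$ for all $q\in Q_m$.
\end{enumerate}
\end{lemma}
\begin{proof}
By~(\ref{l:own}), each tail receives at least $\Theta$ and each guard at least $5$. For any other unit we have $y(s_i)+y(r_i)\ge5$ and $y(t_i)+y(r_i)\ge7$, and~(\ref{k:excl}) gives $y(s_i)\ge5$ or $y(t_i)\ge7$. So the unit receives at least $12$. These lower bounds are the totals in $x^0$.

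By~(\ref{k:excl}), at most one selector is below its ceiling. If none is, then $y(V_0)=T_0$ makes all the bounds tight. If $u_m$ is, then~(\ref{k:guard}) raises the bound for each of $|Q_m|$ guards from $5$ to $10$. Summing gives $y(V_0)\ge T_0+y(u_m)$. So $y(u_m)=0$, and again all bounds are tight.

In a unit of total $12$, the two displayed covering inequalities give $y(t_i)\le7$ and $y(s_i)\le5$. For the other payers the bound by the ceiling is immediate.
$\blacksquare$\end{proof}

Let $\bar y$ be obtained from $x^0$ by moving the whole payoff of each $t_i$ to $r_i$, and that of each $\ell_p$ to $h_p$. It is admissible and idle. It will be our starting point for constructing admissible vectors. Note that a receiver $r_i$ with payoff $7$ covers all of its links, and so does a receiver $h_p$ with payoff $\Theta$.

For $y$ in mode $m$, let $\pi(y)$ consist of $m$ and the values $\xi:=y(r_\xi)-1$ for the variables $\xi$ of $m$.

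\begin{lemma}\label{lem:states}
The map $\pi$ sends the admissible vectors that are not idle onto the states of $\cS$. An admissible vector $z$ dominates an admissible vector $y$ if and only if neither is idle and $\pi(z)$ beats $\pi(y)$.
\end{lemma}
\begin{proof}
Let $y$ be in mode $m$. By~(\ref{k:live}), $y(s_i)+y(r_i)=5$ for all $i\in J_m$. By~(\ref{k:range}), each value $\xi$ is within its bounds. In particular $y(s_\xi)\le4$, so $y$ covers every link at $s_\xi$. The links~(\ref{l:constraint}) now give the constraints of $m$, and $\pi(y)$ is a state. If it reads $(a,b)$ on $q$, the links~(\ref{l:read}) give $y(r_{q^-})=3+a$ and $y(r_{q^+})=1+b$. So the ends of the channel edge receive
\begin{equation}\label{eq:ports}
y(s_{q^-})=2-a,\qquad y(r_{q^+})=1+b.
\end{equation}

Conversely, take a state of mode $m$ and modify $\bar y$ as follows. Give $0$ to $u_m$, and give $5$ to $r_{q^0}$ for each $q\in Q_m$. For $i\in J_m$, give $(5-\lambda_i,\lambda_i,7)$ to $(s_i,r_i,t_i)$. Here $\lambda_\xi$ is one more than the value of $\xi$, and $\lambda_{q^-}=3+a$ and $\lambda_{q^+}=1+b$ if the state reads $(a,b)$ on $q$. The total is still $T_0$, and~\eqref{eq:lock} holds. The links within and between units of $J_m$ are covered, because we started from a state. Every other link from a payer $s_i$ with $i\in J_m$ ends at a receiver with payoff $7$ or $\Theta$, or has weight $5$ and ends at a receiver with payoff $5$. The remaining payers $s_i$ are at their ceilings, and all links at payers $t_i$ and $\ell_p$ are covered. So this vector is admissible, and $\pi$ is onto.

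Now suppose that $z$ dominates $y$ on some edge, both being admissible. A payer $p$ on that edge has $y_p<z_p\le\kappa(p)$. By~\eqref{eq:link} the edge is not a link. It is not a lock $s_it_i$, since $y$ has one end of that edge at its ceiling. On a lock $(u_m,v,\theta)$ we would have $y(u_m)=0$ and $z(u_m)=\kappa(u_m)$, and then $z_v\le\theta\le y_v$. So it is the channel edge of some $q$.

If an admissible vector $x$ is idle, or is in a mode $m$ with $q\notin Q_m$, then $x(s_{q^0})+x(r_{q^0})=5$. Adding the covering inequalities of the two links~(\ref{l:guard}) gives $x(s_{q^-})+x(r_{q^+})\ge5$. The channel edge has weight $4$, so $x$ neither dominates nor is dominated on it. For all other admissible vectors~\eqref{eq:ports} holds, and the two payoffs sum to at most $4$. Among these vectors, domination on the channel edge is exactly beating on $q$.
$\blacksquare$\end{proof}

\begin{lemma}\label{lem:outside}
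Every vector of $I_{T_0}$ that is not admissible is dominated by an idle admissible vector.
\end{lemma}
\begin{proof}
It suffices to find idle admissible vectors $z$ with
\begin{enumerate}[(i)]
\item $z_p=a$ and $z_r=w(pr)-a$, for any link $pr$ and any $0\le a\le\min\{\kappa(p),w(pr)\}$;
\item $z_p=\kappa(p)$ and $z_v=\theta$, for any lock $(p,v,\theta)$.
\end{enumerate}
Indeed, if $y$ violates~\eqref{eq:link}, we apply (i) with $y_p<a<\min\{\kappa(p),w(pr)-y_r\}$. If it violates~\eqref{eq:lock}, we apply (ii).

For a unit $i$ and $a\in[0,5]$, obtain $z^{i,a}$ from $\bar y$ by giving $(a,5-a)$ to $(s_i,r_i)$, and $7$ to $t_i$ if it exists. If $i$ is a port $q^-$, also give $(a,5-a)$ to $(s_{q^0},r_{q^0})$. Each link at a payer lowered in this way either ends at a receiver with payoff $7$ or $\Theta$, or is covered with equality. So $z^{i,a}$ is admissible and idle.

This vector proves (i) for the links $s_ir_i$ and $s_{q^-}r_{q^0}$. For any other link $s_ir_j$, the unit $j$ is not a guard. Starting from $z^{i,a}$, move payoff from $r_j$ back to $t_j$ until $r_j$ has $w(s_ir_j)-a$. This preserves admissibility, because $s_i$ and $t_j$ are the only payers linked to $r_j$ that can be below their ceilings. (When $i=q^-$, the payer $s_{q^0}$ is lowered too, but then $j\ne q^+$.) For $t_ir_i$, modify $\bar y$ by giving $(a,7-a)$ to $(t_i,r_i)$. For $ph_p$, take one of the vectors already found that has $z_p=a$, and give $(\Theta-a,a)$ to $(h_p,\ell_p)$. For $\ell_ph_p$, make the same change to $x^0$.

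In (ii), the vector $x^0$ serves whenever $v$ is a payer and $\theta=\kappa(v)$. The remaining locks in~(\ref{k:guard}) and~(\ref{k:range}) are served by vectors $z^{i,a}$. Those in~(\ref{k:tail}) are served by the vectors used for $\ell_ph_p$.
$\blacksquare$\end{proof}

\subsection{Description of the Stable Sets Containing $x^0$}

We come to the main lemma of this section, in which a single point forces all the idle vectors.

\begin{lemma}\label{lem:forced}
A $T_0$-stable set $K$ that contains $x^0$ contains every idle admissible vector.
\end{lemma}
\begin{proof}
Fix a main payer $p$, with tail $h=h_p$ and $\ell=\ell_p$. Consider the vectors obtained from $x^0$ by moving some payoff from $\ell$ to $h$. They cover $\ell h$, and they are at least $x^0$ at both ends of every other edge. So $K$ does not dominate them, and they belong to $K$. They dominate every vector that does not cover $\ell h$. Hence every member of $K$ covers $\ell h$.

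We claim that
\begin{equation}\label{eq:cap}
\text{no $z\in K$ has }\kappa(p)<z_p<\Theta.
\end{equation}
Suppose that $z$ does. Obtain $z'$ by redistributing the amount $z_h+z_\ell\ge\Theta$ between $h$ and $\ell$ so that $z'_h=\Theta-z_p$. Then $z'$ dominates $x^0$ on $ph$. So $z'\notin K$, and some $z''\in K$ dominates $z'$. It does not do so on $\ell h$, which $z'$ covers. It does not do so on an edge avoiding $h$ and $\ell$, where $z'$ agrees with $z$. The only edge left is $ph$. But then $z''$ dominates $x^0$ on $ph$ as well. This contradiction proves~\eqref{eq:cap}.

Now suppose that some $z\in K$ dominates an idle admissible vector $y$ on an edge $e$. Then $y$ does not cover $e$. We saw in the proof of Lemma~\ref{lem:states} that $y$ covers every channel edge. If $e$ is a link, then by~\eqref{eq:link} its payer is at its ceiling in $y$, and this payer is main because $y$ covers all the links $\ell_ph_p$. If $e$ is a lock $s_it_i$, one of its ends is at its ceiling in $y$. Every other lock contains a selector, which is at its ceiling in $y$.

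In each case $e$ contains a main payer $p$ with $z_p>y_p=\kappa(p)$. The other end of $e$ is positive in $z$, so $z_p<w(e)\le\Theta$. This contradicts~\eqref{eq:cap}. Thus $K$ does not dominate $y$, and $y\in K$.
$\blacksquare$\end{proof}

\begin{theorem}\label{th:simulation}
Let $L$ be the set of idle admissible vectors. The $T_0$-stable sets of $G_0$ that contain $x^0$ are exactly the sets $L\cup\pi^{-1}(\cK)$, where $\cK$ is a stable set of states of $\cS$.
\end{theorem}
\begin{proof}
Let $\cK$ be stable and put $K:=L\cup\pi^{-1}(\cK)$. Then $x^0\in K$. By Lemma~\ref{lem:outside}, $K$ dominates all vectors of $I_{T_0}$ that are not admissible. By Lemma~\ref{lem:states}, the admissible vectors it dominates are exactly those outside $K$. So $K$ is $T_0$-stable.

Conversely, let $K$ be $T_0$-stable and contain $x^0$. Then $L\subseteq K$ by Lemma~\ref{lem:forced}, and all members of $K$ are admissible by Lemma~\ref{lem:outside}. Put $\cK:=\pi(K\setminus L)$. By Lemma~\ref{lem:states}, an admissible vector $y\notin L$ lies in $K$ if and only if no member of $\cK$ beats $\pi(y)$. Since $\pi$ is onto, $\cK$ is stable and $K=L\cup\pi^{-1}(\cK)$.
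$\blacksquare$\end{proof}

\section{Undecidability}\label{sec:undecidable}

\subsection{Rules on Increasing Bijections}

A \emph{program} consists of finitely many function symbols and finitely many rules. \emph{Terms} are built by applying the function symbols to variables and to rational constants in $[0,1]$. A \emph{rule} has a finite, possibly empty, list of premises $\tau+d\le\tau'$ and one conclusion $\tau\le\tau'$, where $\tau,\tau'$ stand for terms and $d\in[-1,1]$ is rational. An equation abbreviates two premises or, in a conclusion, two rules. A \emph{model} assigns to each function symbol an increasing bijection of $[0,1]$, in such a way that each rule holds for all values of its variables in $[0,1]$.

\begin{theorem}\label{th:programs}
From a program one can compute a comparison system that has a stable set of states if and only if the program has a model.
\end{theorem}
\begin{proof}
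A \emph{curve} is an inclusion-wise maximal chain in the coordinatewise order on $[0,1]^2$. The graph of an increasing bijection is a curve. Every curve $\Gamma$ is closed, since the closure of a chain is a chain. It meets every vertical line: given $a$, let $b$ be the supremum of the heights of the points of $\Gamma$ strictly to the left of $a$, or $0$ if there are none. Then $(a,b)$ is comparable with all of $\Gamma$ and so belongs to it. In the same way $\Gamma$ meets every horizontal line.

\medskip\noindent\textbf{Step 1: From functions to curves.}
Name each subterm of each rule by a variable, a constant being a variable whose two bounds coincide. For each occurrence of a function symbol $f$, introduce a separate \emph{curve symbol} $\Gamma$ belonging to $f$. Replace the relation $\xi'=f(\xi)$ at that occurrence by a premise $(\xi,\xi')\in\Gamma$, which we call an \emph{atom}. Add curve symbols if necessary so that at least two belong to each $f$. For all distinct $\Gamma,\Gamma'$ belonging to the same $f$, add the rules
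\[
(a,b)\in\Gamma,\ (a,b')\in\Gamma'\ \Rightarrow\ b=b',
\qquad\qquad
(a,b)\in\Gamma,\ (a',b)\in\Gamma'\ \Rightarrow\ a=a'.
\]
Curves obey these rules exactly when all those belonging to $f$ are the graph of one increasing bijection. So the program has a model if and only if the new rules can be satisfied by curves.

Each rule now consists of bounds, constraints $\xi+d\le\xi'$, atoms with pairwise distinct curve symbols, and a conclusion $\beta\le\alpha$ between two variables. Comparisons of a variable with itself are trivially true or false and can be eliminated. Among several constraints on one ordered pair, here and below, we keep the strongest.

\medskip\noindent\textbf{Step 2: The system.}
Each curve symbol $\Gamma$ gets two channels. A mode \emph{carries} the atom $(\xi,\xi')\in\Gamma$ if it reads $(\xi,\xi')$ on the first and $(\xi',\xi)$ on the second. If two states carry atoms of $\Gamma$, then one beats the other on one of these channels exactly when their two points are incomparable. Each $\Gamma$ gets a mode $m_\Gamma$ with two variables ranging freely over $[0,1]$, which carries the corresponding atom and reads nothing else.

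Each rule, with conclusion $\beta\le\alpha$, gets four modes $m_*,m_1,m_2,m_3$ and four channels $q_*,q_1,q_2,q_3$ of its own. Numerical indices are taken modulo $3$. Each of the four modes has a copy of the variables, bounds and constraints of the rule, together with the constraint $\alpha\le\beta$. Each carries all atoms of the rule and reads $(\alpha,\beta)$ on $q_*$. In addition, for $j=1,2,3$,
\[
m_j\text{ reads }(\alpha,\beta)\text{ on }q_j,\qquad m_{j+1}\text{ reads }(\beta,\alpha)\text{ on }q_j.
\]

\medskip\noindent\textbf{Step 3: Curves give a stable set.}
Suppose that some curves satisfy the rules. Let $\cK$ be the set of states all of whose atoms are true. A state with a false atom of $\Gamma$ is beaten by a state of $m_\Gamma$ in $\cK$, since $\Gamma$ is a maximal chain. Members of $\cK$ do not beat each other on the channels of a curve. In the modes of a rule, members of $\cK$ satisfy all premises, and so they have $\alpha=\beta$. Hence they do not beat each other on the channels of the rule either. So $\cK$ is stable.

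\medskip\noindent\textbf{Step 4: A stable set gives curves.}
Let $\cK$ be stable. Interpret $\Gamma$ as the set of points that members of $\cK$ read on the first channel of $\Gamma$. This is a chain. A point comparable with all of it is a state of $m_\Gamma$ that $\cK$ does not beat, so it belongs to $\Gamma$. Thus $\Gamma$ is a curve. A state is beaten by $\cK$ on the channel of some curve exactly when one of its atoms is false.

Fix a rule. Let $X$ be the compact set of assignments that satisfy its bounds, constraints and atoms, and also $\alpha\le\beta$. We must show that $\alpha=\beta$ throughout $X$. For $\sigma,\sigma'\in X$, with values $\alpha,\beta$ and $\alpha',\beta'$, say that
\[
\sigma\text{ \emph{encloses} }\sigma'\text{ if }\alpha<\alpha'\text{ and }\beta'<\beta,
\qquad
\sigma\text{ \emph{overlaps} }\sigma'\text{ if }\alpha<\beta'\text{ and }\alpha'<\beta.
\]
Let $Y$ be the set of members of $X$ that no member of $X$ encloses. Each $\sigma'\in X\setminus Y$ is enclosed by a member of $Y$. Indeed, take $\sigma$ enclosing $\sigma'$, and maximize $\beta-\alpha$ over the members of $X$ whose interval $[\alpha,\beta]$ contains that of $\sigma$.

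All members of $\cK$ in the four modes of the rule lie in $X$, and beating on $q_*$ is enclosure. So every state of $m_*$ in $Y$ is unbeaten and belongs to $\cK$. It follows that the set $K_j$ of members of $\cK$ in mode $m_j$ is contained in $Y$.

Consider a state $\sigma\in Y$ of mode $m_{j+1}$. It is not beaten by $\cK$ on $q_*$ or on the channel of a curve. It is not beaten by a member of $K_{j+1}$, since one of the two would enclose the other. It is not beaten on $q_{j+1}$ by any $\sigma'\in K_{j+2}$, since that would give $\beta'<\alpha\le\beta<\alpha'$. Finally, it is beaten on $q_j$ by $\sigma'\in K_j$ exactly when the two overlap. Therefore
\[
K_{j+1}=\varphi(K_j),\qquad\text{where}\quad\varphi(B):=\{\sigma\in Y:\sigma\text{ overlaps no member of }B\}.
\]
The map $\varphi$ reverses inclusion. Since overlapping is symmetric, $B\subseteq\varphi^2(B)$ for all $B\subseteq Y$. These two facts give $\varphi^3=\varphi$, and hence
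\[
K_1=\varphi^3(K_1)=\varphi(K_1).
\]
In particular no member of $K_1$ overlaps itself, so all members of $K_1$ have $\alpha=\beta$.

Suppose that some member of $X$ has $\alpha<\beta$, and let $\sigma\in X$ maximize $\beta-\alpha$. Then $\sigma\in Y$ and $\sigma\notin K_1=\varphi(K_1)$. So $\sigma$ overlaps some $\sigma'\in K_1$, which means $\alpha<\beta'=\alpha'<\beta$. Then $\sigma$ encloses $\sigma'$, contradicting $K_1\subseteq Y$. So the rule holds.
$\blacksquare$\end{proof}

\subsection{Counter Machines}

A nondeterministic counter machine has finitely many instructions and finitely many counters holding nonnegative integers. An instruction may increment a counter, decrement it, or test it for zero, and it may offer a choice between two next instructions. Alur and Henzinger~\cite{AH94} proved that it is $\Sigma^1_1$-hard to decide whether a given nondeterministic two-counter machine has an infinite run from its initial configuration that visits the initial instruction infinitely often.

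Since counter machines are universal~\cite{Min67}, we may fix one nondeterministic counter machine $U$ that acts as an interpreter. Started at instruction $0$ with $n$ in its first counter and $0$ in the others, it simulates the $n$th two-counter machine. It passes through a \emph{marked} instruction once for each visit of that machine to its initial instruction. If the simulated machine is stuck, $U$ enters an unmarked loop. We may assume that $U$ never decrements an empty counter, and that each configuration has a first and a second successor, possibly equal. Call $n$ \emph{recurrent} if some run of $U$ on input $n$ visits the marked instruction infinitely often. The set of recurrent $n$ is $\Sigma^1_1$-hard.

Let $U$ have instructions $0,\dots,H-1$ and $r$ counters. Choose distinct primes $\gamma_0,\dots,\gamma_r$ with $\gamma_1=2$. Put $M:=\gamma_0^H\gamma_1\cdots\gamma_r$, and choose a prime $P>M$. The \emph{code} of instruction $i$ with counter values $a_1,\dots,a_r$ at time $t$ is
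\[
\gamma_0^{\,i}\gamma_1^{a_1}\cdots\gamma_r^{a_r}P^t.
\]
Let $C\subseteq\{0,\dots,M-1\}$ be the set of residues of codes modulo $M$. The residue $k$ of a code determines the instruction and which counters are empty. We call $k$ \emph{marked} if the instruction is. Passing to the $j$th successor multiplies the code by a rational $\rho_{k,j}>1$ that depends only on $k$ and $j$. So a run on input $n$ is an increasing sequence of integers with $N_0=2^n$ and $N_{t+1}=\rho_{k,j}N_t$, where $k$ is the residue of $N_t$ and $j\in\{1,2\}$ is chosen at each step.

The program $\Pi_n$ has function symbols $\fs,\fz_1,\fz_M,\ff,\fg,\fh,\fe$. It also has a symbol $\fm_a$ for $a=2$ and for each numerator or denominator $a$ of some $\rho_{k,j}$. For $k\in C$, let $\Phi_k$ denote the premises
\[
\tfrac12\le x,\qquad \fz_1(x)=x,\qquad \fz_M(y)=y,\qquad \fg(x)=\fs^k(y).
\]
They are meant to say that $x$ is a time at which the code has residue $k$. With $\delta:=2^{-n-1}$, the rules are
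\begin{align}
&\tfrac12\le x,\ \fs(x)\le x\ \Rightarrow\ 1\le x,\label{r:succ}\\
&\fm_a(\tfrac12)=\tfrac12,\qquad \fm_a(\fs(x))=\fs^a(\fm_a(x)) &&\text{for each }\fm_a,\label{r:mult}\\
&\fz_a(\tfrac12)=\tfrac12,\qquad \fz_a(\fs^a(x))=\fs^a(\fz_a(x)) &&\text{for }a\in\{1,M\},\label{r:mark}\\
&\ff(\tfrac14)=\tfrac12,\qquad \fg(\tfrac12)=\ff(\tfrac34),\label{r:start}\\
&\tfrac14\le x,\ y=x+\delta,\ y\le\tfrac34\ \Rightarrow\ \ff(y)=\fs(\ff(x)),\label{r:input}\\
&\Phi_k,\ \fh(x)\le x\ \Rightarrow\ \fm_b(\fg(\fs(x)))=\fm_a(\fg(x)) &&\text{for }k\in C,\ \rho_{k,1}=a/b,\label{r:one}\\
&\Phi_k,\ x\le \fh(x)\ \Rightarrow\ \fm_b(\fg(\fs(x)))=\fm_a(\fg(x)) &&\text{for }k\in C,\ \rho_{k,2}=a/b,\label{r:two}\\
&\Phi_k\ \Rightarrow\ \fm_2(x)\le \fe(x) &&\text{for }k\in C,\label{r:fast}\\
&\Phi_k\ \Rightarrow\ \fe(\fs(x))=\fs(\fe(x)) &&\text{for unmarked }k\in C.\label{r:slow}
\end{align}

\begin{lemma}\label{lem:machine}
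The program $\Pi_n$ has a model if and only if $n$ is recurrent.
\end{lemma}
\begin{proof}
Take a model, and put $p_t:=\fs^t(\frac12)$ for $t\ge0$. By~\eqref{r:succ}, $\fs(x)>x$ on $[\frac12,1)$. So the points $p_t$ are strictly increasing and smaller than $1$. Their limit is fixed by $\fs$ and hence equals $1$. By~\eqref{r:mult} and~\eqref{r:mark},
\[
\fm_a(p_t)=p_{at},\qquad \fz_1(p_t)=p_t,\qquad \fz_M(p_{Mt})=p_{Mt}.
\]
By~\eqref{r:start} and~\eqref{r:input}, $\ff(\frac14+j\delta)=p_j$ for $0\le j\le2^n$. So $\fg(p_0)=p_{N_0}$ with $N_0=2^n$.

We construct a run with $\fg(p_t)=p_{N_t}$ for all $t$. Suppose that this holds for $t$, and let $k$ be the residue of $N_t$. Then $\Phi_k$ holds with $x=p_t$ and $y=p_{N_t-k}$. So the premises of~\eqref{r:one} or of~\eqref{r:two} hold. Let $N_{t+1}:=aN_t/b$ be the corresponding successor. The conclusion gives $\fm_b(\fg(p_{t+1}))=p_{aN_t}=\fm_b(p_{N_{t+1}})$, and hence $\fg(p_{t+1})=p_{N_{t+1}}$.

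Suppose that this run is unmarked from time $t_0$ on. Since $\fe(p_{t_0})<1$, there is an integer $B$ with $\fe(p_{t_0})\le p_B$. Then~\eqref{r:fast} and~\eqref{r:slow} give $p_{2t}\le\fe(p_t)\le p_{B+t-t_0}$ for all $t\ge t_0$. This is false for large $t$, so $n$ is recurrent.

Conversely, take a run $(N_t)$ that is marked infinitely often. Fix an increasing bijection $\psi:[-\infty,\infty]\to[0,1]$ with $\psi(0)=\frac12$. We define all functions except $\ff$ on the real line, and transfer them to $[0,1]$ by $\psi$. Put
\[
\fs(x):=x+1,\qquad \fm_a(x):=ax,\qquad \fz_a(x):=x+\tfrac12\,\mathrm{dist}(x,a\Z).
\]
The real fixed points of $\fz_a$ are exactly $a\Z$. For integers $t\ge0$, put $\fg(t):=N_t$. Put $\fh(t):=t-\frac13$ if the run takes the first successor at time $t$, and $\fh(t):=t+\frac13$ otherwise. Put $\fe(t):=t+t'$, where $t'$ is the first marked time with $t'\ge t$. These three sequences are strictly increasing and unbounded, so they extend to increasing bijections of the line. Finally, let $\ff$ be an increasing bijection of $[0,1]$ with $\ff(x)=\psi((x-\frac14)/\delta)$ on $[\frac14,\frac34]$.

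Rules~\eqref{r:succ}--\eqref{r:input} hold by construction. Suppose that $\Phi_k$ holds, read on the extended line. Then either $x=\infty$, or $x$ is an integer $t\ge0$ and $N_t$ has residue $k$. In the first case both sides of each conclusion in~\eqref{r:one}--\eqref{r:slow} equal $\infty$. In the second case~\eqref{r:one} and~\eqref{r:two} hold by the choice of $\fh$. Moreover $\fe(t)\ge2t$, and $\fe(t+1)=\fe(t)+1$ when $t$ is unmarked. This gives~\eqref{r:fast} and~\eqref{r:slow}.
$\blacksquare$\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
Apply Theorem~\ref{th:programs} to $\Pi_n$, then the construction of Section~\ref{sec:simulation}, and then that of Section~\ref{sec:nucleolus}. The last step is allowed because $T_0\le\nu(G_0)$. We may take $Z=2T_0$, since $T_0\ge\Theta$. By Lemma~\ref{lem:machine} and Theorems~\ref{th:nucleolus}--\ref{th:programs}, the nucleolus of the resulting game lies in a stable set if and only if $n$ is recurrent. Property (i) follows from Lemma~\ref{lem:leastcore} and Theorem~\ref{th:nucleolus}.

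The input $n$ occurs only in the premise $y=x+\delta$ of~\eqref{r:input}. It therefore affects only the weights $5\pm\delta$ of a fixed set of links of type~(\ref{l:constraint}). Neither the graph $G$ nor the vector $x^*$ depends on $n$. This proves hardness. Membership in $\Sigma^1_1$ is a compactness argument, which we give in Appendix~\ref{app:proofs} together with the proof of Corollary~\ref{cor:semialg}.
$\blacksquare$\end{proof}

\paragraph{Open Questions}
Every game in Theorem~\ref{th:main} has a stable set, so our results do not determine whether the existence of a stable set is decidable for matching games. When the core is nonempty, existence is equivalent to the question studied here. Our construction does not apply to that case, because it relies on edges that the nucleolus fails to cover.

The fixed graph is very large, and its weights are essential to the construction. It would be interesting to know whether the problem becomes decidable for unit weights, or on planar graphs, and how few players suffice for undecidability.

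\appendix
\section*{Appendix}

\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[that the problem is in $\Sigma^1_1$]
The nucleolus $x$ is a rational vector computable from the game~\cite{KPT}. For a sequence $z^1,z^2,\dots$ of imputations, let $U_N$ be the compact set of imputations dominated by none of $z^1,\dots,z^N$. Put $U_\infty:=\bigcap_NU_N$. We claim that $x$ lies in a stable set if and only if there is a sequence with $z^1=x$ such that
\begin{enumerate}[(i)]
\item no term of the sequence dominates another;
\item for each edge $uv$ and each rational $\varepsilon>0$, there is an $N$ such that no $y,y'\in U_N$ satisfy $y_u\ge y'_u+\varepsilon$, $y_v\ge y'_v+\varepsilon$ and $y_u+y_v\le w(uv)$.
\end{enumerate}
Condition (i) says that $U_\infty$ contains the sequence. By compactness, (ii) says that no member of $U_\infty$ dominates another. Together they make $U_\infty$ a stable set containing $x$.

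Conversely, let $K$ be a stable set containing $x$. For each edge $uv$, choose a countable dense subset of $\{z\in K:z_u+z_v\le w(uv)\}$. List $x$ and all these vectors, with repetition if necessary. The sequence dominates the same vectors as $K$ does. So $U_\infty=K$, and (i) and (ii) hold.

For fixed $uv$, $\varepsilon$ and $N$, quantifier elimination~\cite{Tar51} effectively turns the last clause of (ii) into a Boolean combination of polynomial inequalities in $z^1,\dots,z^N$. Hence (i) and (ii) are arithmetical properties of the sequence.
$\blacksquare$\end{proof}

\begin{proof}[of Corollary~\ref{cor:semialg}]
Fix a game, and a Boolean combination of polynomial inequalities of given degrees with unspecified coefficients. Consider the statement that, for some real coefficients, it defines a stable set containing the nucleolus. This is a first-order sentence over the reals, and so its truth is decidable~\cite{Tar51}. Hence the games whose nucleolus lies in a semialgebraic stable set can be recursively enumerated. By Theorem~\ref{th:main}, the games whose nucleolus lies in some stable set cannot.
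$\blacksquare$\end{proof}

\section{Example of a Nucleolus That Lies in No Stable Set}\label{app:example}

Let $G_0$ consist of one edge of weight $1$ and an isolated node $v$. Let $x^0$ give $1$ to $v$ and $0$ to the other two nodes, so that $T_0=\nu(G_0)=1$. The zero vector agrees with $x^0$ on the only edge. A $1$-stable set containing $x^0$ would therefore not dominate the zero vector, contrary to Lemma~\ref{lem:slack}.

Apply Section~\ref{sec:nucleolus} with $Z=2$. Then $k=7$ and $c=30$, and the game has $32$ players. The component $A$ has $15$ nodes. Its two original edges have weight $1$, the new edges at the two copies of $v$ have weight $3$, and its other edges have weight $2$. The component $F$ consists of eight triangles with a common hub, with all weights equal to $62$. The value of the game is $16+496=512$. The nucleolus gives $30$ to each of the $17$ nodes of $F$, gives $1$ to each copy of $v$, and gives nothing to the other players. By Theorem~\ref{th:nucleolus}, this game has a stable set, but none of its stable sets contains the nucleolus.

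\end{document}
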